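\documentclass{article}
\title{An elementary proof of the product inequality for the Patnaik-Pearson intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\PP}{PP}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\myqed}{\hfill$\blacksquare$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hadfield's upper and lower bounds for the expected Patnaik-Pearson dimension of the product of a data matrix and a weight matrix drawn from Pareto ensembles.
The original argument uses free probability, regular variation, spectra of heavy-tailed random matrices and truncation.
Ours uses textbook facts about singular values, convexity, and the volume of an ellipsoid in dimensions two and three.
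We hold the singular values fixed and average only over the relative rotation of the two matrices.
The bounds therefore hold in every dimension, and for every distribution of the singular values.
\end{abstract}

\section{Introduction}

In this paper we study how the intrinsic dimension of a data matrix changes under multiplication by a weight matrix. Dimension is measured by
$$\nu(M) = \frac{(\sum_i \sigma_i)^2}{\sum_i \sigma_i^2},$$
where the $\sigma_i$ are the singular values of $M$.

This ratio is a familiar substitute for rank.
In \cite{tropp} Tropp uses it as a lower bound for the rank, and in \cite{lopes} Lopes places it in a family of numerically stable measures of rank and sparsity.

It also occurs in quantum information theory, where $\nu - 1$ is twice the negativity of a bipartite pure state.
In \cite{vidal_werner} Vidal and Werner show that local measurements do not increase the negativity on average.
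Tail sums of the normalised squared singular values have the same property, and are central to the work of Vidal \cite{vidal} and of Jonathan and Plenio \cite{jonathan_plenio}.
We borrow these tail sums. The monotonicity theorems do not apply here, because they weight each outcome by its squared Frobenius norm, whereas our averages are unweighted.

In \cite{hadfield} Hadfield defines the Patnaik-Pearson dimension $\PP(X)$ to be $\nu$ of the centred data matrix, and follows it through the layers of a neural network.
His main result \cite[Theorem 4.4]{hadfield} concerns column-demeaned matrices $X$ and $W$, of shapes $N \times d$ and $d \times d$, drawn from Pareto ensembles and randomly oriented relative to one another. It states that, for $N$ and $d$ large enough,
\begin{equation}
\label{main}
\tfrac{1}{d} \EE(\PP(X)) \cdot \tfrac{1}{d} \EE(\PP(W))
\le \tfrac{1}{d} \EE(\PP(XW))
\le \min \{ \tfrac{1}{d} \EE(\PP(X)), \tfrac{1}{d} \EE(\PP(W)) \}.
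\end{equation}
His argument, the only earlier one we know, works in the limit $d \to \infty$.
The lower bound comes from a trace inequality, Voiculescu's asymptotic freeness and truncation, with key ideas credited to Shlyakhtenko.
The upper bound comes from comparing tail exponents, using regular variation and the theory of heavy-tailed random matrices.
Note that a comparison of limits leaves (\ref{main}) undecided at finite $d$ when the limits agree. This happens, for instance, when both tail exponents are at most $2$, since all three terms then tend to zero.

We keep Hadfield's reduction to diagonal matrices and his trace inequality, but then work with fixed $d$ and fixed singular values.
For non-negative diagonal $A$, $B$ and a Haar orthogonal matrix $Q$, we prove (Theorem \ref{thm_fixed}) that
$$\tfrac{1}{d} \nu(A) \nu(B) \le \EE(\nu(AQB)) \le \min \{ \nu(A), \nu(B) \}.$$
Averaging over $A$ and $B$ gives (\ref{main}), with no error term and no largeness assumption (Theorem \ref{thm_pareto}).
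The tails of the distributions never enter the proof.

\section{Preliminaries}

All matrices are real. Vectors are rows, and $|v|$ is Euclidean length.

\subsection{Singular values}

We list singular values in decreasing order, $\sigma_1(M) \ge \sigma_2(M) \ge \ldots$, and write $\|M\|_* = \sum_i \sigma_i(M)$ and $\|M\|_F^2 = \sum_i \sigma_i(M)^2 = \sum_{i,j} M_{ij}^2$.
Let $M$ be square, with rows $m_i$. The following standard facts \cite{bhatia} are all the matrix analysis we need.

\medskip
{\bf Trace inequality:} $\Tr(MO) \le \|M\|_*$ for every orthogonal $O$.

\medskip
{\bf Weyl's inequality:} If $M - M'$ has rank at most $k$, then
\begin{equation}
\label{weyl}
\sigma_{i+k}(M) \le \sigma_i(M').
\end{equation}

{\bf Row bounds:} Writing $|m_i \wedge m_j|$ for the area of the parallelogram spanned by $m_i$ and $m_j$,
\begin{equation}
\label{rows}
\sum_i \sigma_i(M) \le \sum_i |m_i|, \qquad
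\sum_{i<j} \sigma_i(M) \sigma_j(M) \le \sum_{i<j} |m_i \wedge m_j|.
\end{equation}
The first is the triangle inequality for $\|\cdot\|_*$, with $M$ split into its rows.
The second is the first applied to the exterior square $\wedge^2 M$, which has rows $m_i \wedge m_j$ and singular values $\sigma_i(M) \sigma_j(M)$, $i<j$.

\subsection{The Patnaik-Pearson dimension}

Put $\nu(M) = \|M\|_*^2 / \|M\|_F^2$, and $\nu(0) = 0$.
This function is continuous away from $0$ and bounded by the rank. It is unchanged by transposition, non-zero scaling and multiplication by orthogonal matrices.

\begin{definition}
\label{def_pp}
(\cite{hadfield}) Let $X_{\mathrm{coldem}}$ be obtained from $X$ by subtracting from each column its mean. Then $\PP(X) = \nu(X_{\mathrm{coldem}})$. We call $X$ column-demeaned if $X = X_{\mathrm{coldem}}$.
\end{definition}

\section{Products with fixed singular values}

\begin{theorem}
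\label{thm_fixed}
Let $A = \diag(a_1, \ldots, a_d)$ and $B = \diag(b_1, \ldots, b_d)$ have non-negative entries, and let $Q$ be Haar distributed on the orthogonal group $O(d)$. Then
$$\tfrac{1}{d} \nu(A) \nu(B) \le \EE(\nu(AQB)) \le \min \{ \nu(A), \nu(B) \}.$$
\end{theorem}

The proof occupies this section. Write $M = AQB$, so that $M_{ij} = a_i Q_{ij} b_j$.
The cases $d=1$, $A=0$ and $B=0$ are trivial, and we exclude them.
Then $M \ne 0$ almost surely. By bounded convergence, applied to $A + \epsilon I$ and $B + \epsilon I$, we may assume that all $a_i$ and $b_j$ are positive.

\subsection{The lower bound}

Since $\EE(Q_{ij}^2) = 1/d$, we have
$$\EE(\|M\|_*) \ge \EE(\Tr(MQ^t)) = \sum_{i,j} a_i b_j \EE(Q_{ij}^2) = \tfrac{1}{d} \|A\|_* \|B\|_*$$
and $\EE(\|M\|_F^2) = \tfrac{1}{d} \|A\|_F^2 \|B\|_F^2$. By Cauchy-Schwarz,
$$\EE(\nu(M)) \ge \frac{(\EE(\|M\|_*))^2}{\EE(\|M\|_F^2)} \ge \tfrac{1}{d} \nu(A) \nu(B).$$

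\subsection{The upper bound}

As $M^t = B Q^t A$ and $Q^t$ is also Haar, it is enough to show that $\EE(\nu(M)) \le \nu(A)$.
Permuting and rescaling, assume that $a_1 \ge \ldots \ge a_d > 0$ and $\sum_i a_i^2 = 1$.
Write $\sigma_i = \sigma_i(M)$ and $s_i = \sigma_i / \|M\|_F$, and define
\begin{align*}
G &= \nu(M) - 1 = 2 \sum_{i<j} s_i s_j, & T_k &= \sum_{i>k} s_i^2, \\
g &= \nu(A) - 1 = 2 \sum_{i<j} a_i a_j > 0, & t_k &= \sum_{i>k} a_i^2.
\end{align*}
Our goal is $\EE(G) \le g$.

Let $v_1, \ldots, v_d$ be the rows of $QB$, so that $M$ has rows $a_i v_i$.
The $v_i$ are linearly independent, and their joint law is invariant under permutations.
Let $\ell_i$ be the distance from $v_i$ to the span of $v_1, \ldots, v_{i-1}$, with $\ell_1 = |v_1|$.
We start with three classical integrals (they are values of spherical functions, see \cite[Chapter IV]{helgason}), which we compute directly.

\begin{lemma}
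\label{lemma_ellipsoid}
$\EE(\ell_2/\ell_1) = 1$. If $d \ge 3$, then also $\EE(\ell_2 \ell_3/\ell_1^2) = \EE(\ell_3^2/\ell_1^2) = 1$.
\end{lemma}
{\bf Proof:} Let $C$ be a fixed $r \times d$ matrix of rank $r$, and let $\theta$ be uniform on the unit sphere of $\RR^r$.
The volume of the ellipsoid $\{ x \in \RR^r : |xC| \le 1 \}$, relative to the unit ball, is $\det(CC^t)^{-1/2}$.
In polar coordinates it is $\EE(|\theta C|^{-r})$. Hence
\begin{equation}
\label{ellipsoid}
\EE \left( \det(CC^t)^{1/2} / |\theta C|^r \right) = 1.
\end{equation}
Let $C$ have rows $v_1, \ldots, v_r$, and replace it by $RC$, for an independent Haar $R \in O(r)$.
This preserves the law of $QB$ and the value of $\ell_1 \cdots \ell_r = \det(CC^t)^{1/2}$, and it turns $\ell_1$ into $|\theta C|$.
Averaging over $R$ first gives $\EE(\ell_1 \cdots \ell_r / \ell_1^r) = 1$. The cases $r = 2, 3$ are the first two identities.

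For the third, rotate only $v_2$ and $v_3$ in this way, and apply (\ref{ellipsoid}) to their projections onto $v_1^\perp$.
The rotation fixes $\ell_2 \ell_3 / \ell_1^2$, while $\ell_3/\ell_2$ averages to $1$.
So their product $\ell_3^2/\ell_1^2$ has the same mean as $\ell_2 \ell_3/\ell_1^2$.
\myqed

\begin{lemma}
\label{lemma_averages}
(i) $\EE(G/s_1^2) \le g/a_1^2$. \quad (ii) $\EE(T_k) \le t_k$ for $2 \le k < d$.
\end{lemma}
{\bf Proof:} For given $k$, let $w_i$ be the component of $v_i$ orthogonal to $v_1, \ldots, v_k$, and let $M'$ have rows $a_i w_i$.
The first $k$ rows of $M'$ vanish, and $M - M'$ has rank at most $k$, so (\ref{weyl}) applies.

(i) Take $k=1$. Use (\ref{weyl}), the row bounds (\ref{rows}) for $M'$, and $\sigma_1 \ge a_1 |v_1|$:
$$\frac{G}{2 s_1^2}
= \sum_{i>1} \frac{\sigma_i}{\sigma_1} + \sum_{1<i<j} \frac{\sigma_i \sigma_j}{\sigma_1^2}
\le \sum_{i>1} \frac{a_i}{a_1} \cdot \frac{|w_i|}{|v_1|}
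+ \sum_{1<i<j} \frac{a_i a_j}{a_1^2} \cdot \frac{|w_i \wedge w_j|}{|v_1|^2}.$$
The random ratios on the right are distributed as $\ell_2/\ell_1$ and $\ell_2 \ell_3/\ell_1^2$.
By Lemma \ref{lemma_ellipsoid} the right side has mean $g/(2a_1^2)$.

(ii) By (\ref{weyl}), $\sum_{i>k} \sigma_i^2 \le \sum_{i>k} a_i^2 |w_i|^2$.
Subtracting this from $\sum_i \sigma_i^2 = \sum_i a_i^2 |v_i|^2$ gives $\sum_{j \le k} \sigma_j^2 \ge \sum_{j \le k} a_j^2 |v_j|^2$.
Therefore
$$\frac{T_k}{1 - T_k}
\le \frac{\sum_{i>k} a_i^2 |w_i|^2}{\sum_{j \le k} a_j^2 |v_j|^2}
\le \sum_{j \le k < i} \frac{a_i^2 a_j^2}{(1-t_k)^2} \cdot \frac{|w_i|^2}{|v_j|^2},$$
where the second step is convexity of $1/x$, with weights $a_j^2/(1-t_k)$.
Since $k \ge 2$, for each $j \le k$ there is another index $j' \le k$, and $|w_i|$ is at most the distance from $v_i$ to the span of $v_j, v_{j'}$.
So $\EE(|w_i|^2/|v_j|^2) \le \EE(\ell_3^2/\ell_1^2) = 1$, and
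$$\EE \left( \frac{T_k}{1-T_k} \right) \le \frac{t_k}{1-t_k}.$$
As $x/(1-x)$ is convex and strictly increasing on $[0,1)$, Jensen's inequality gives (ii).
\myqed

The two estimates are combined by a deterministic inequality.
Put $S = \sum_i a_i$, and $c_k = S/a_{k+1} - S/a_k \ge 0$ for $1 \le k < d$.

\begin{lemma}
\label{lemma_pointwise}
For every $Q$,
\begin{equation}
\label{pointwise}
G - g \le c_1 \frac{G}{g} (T_1 - t_1) + \sum_{k=2}^{d-1} c_k (T_k - t_k).
\end{equation}
\end{lemma}
{\bf Proof:} Put $c_0 = S/a_1 - 1 \ge 0$, so that $S - a_i = (c_0 + \ldots + c_{i-1}) a_i$. In particular
$$g = \sum_i (S - a_i) a_i = \sum_{k=0}^{d-1} c_k t_k.$$
Let $u = \sqrt{G/g}$. Cauchy-Schwarz gives both $1 + ug \le \sqrt{(1+g)(1+G)} = S \sum_i s_i$ and $\sum_i a_i s_i \le 1$. Hence
$$ug \le \sum_i (S - a_i) s_i = \sum_{k=0}^{d-1} c_k \sum_{i>k} a_i s_i.$$
Multiply by $2u$. Bound $2u a_i s_i$ by $a_i^2 + u^2 s_i^2$ when $k=1$, and by $u^2 a_i^2 + s_i^2$ otherwise:
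$$2G \le c_1 (t_1 + u^2 T_1) + \sum_{k \ne 1} c_k (u^2 t_k + T_k).$$
Now subtract $G + g = \sum_k c_k (u^2 + 1) t_k$, and note that $T_0 = t_0 = 1$.
\myqed

To finish, observe that $T_1 - t_1 = a_1^2 - s_1^2 \le a_1^4/s_1^2 - a_1^2$. By Lemma \ref{lemma_averages}(i),
$$\EE(G (T_1 - t_1)) \le a_1^2 (g - \EE(G)).$$
Taking expectations in (\ref{pointwise}) and using Lemma \ref{lemma_averages}(ii), we obtain
$$\left( 1 + \frac{c_1 a_1^2}{g} \right) (\EE(G) - g) \le 0.$$
Thus $\EE(G) \le g$, and Theorem \ref{thm_fixed} is proved.
\myqed

\section{Application: data and weight matrices}

\subsection{Random singular values}

Let $X$ be a random $N \times d$ matrix and $W$ a random $d \times m$ matrix. Write
$$X^t X = V A^2 V^t, \qquad W W^t = U B^2 U^t, \qquad Q = V^t U,$$
with $U, V \in O(d)$, and $A$, $B$ non-negative diagonal $d \times d$ matrices.
The non-zero entries of $A$ and $B$ are the non-zero singular values of $X$ and $W$, and $Q$ records the relative orientation.

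\begin{definition}
\label{def_haar}
$X$ and $W$ are in Haar position if their joint law can be realised with $A$, $B$, $Q$ independent and $Q$ Haar distributed.
\end{definition}

This makes explicit the model of general position under which (\ref{main}) is derived in \cite[Theorems 4.1--4.4]{hadfield}.
It holds whenever $X$ and $W$ are independent and $XO$ has the same law as $X$ for all $O \in O(d)$.
Indeed, we may then replace $X$ by $XO$ for an independent Haar $O$, which replaces $Q$ by $V^t O U$.

\begin{theorem}
\label{thm_random}
If $X$ and $W$ are in Haar position then, for all $N$, $d$, $m$,
\begin{equation}
\label{random}
\tfrac{1}{d} \EE(\nu(X)) \, \EE(\nu(W)) \le \EE(\nu(XW)) \le \min \{ \EE(\nu(X)), \EE(\nu(W)) \}.
\end{equation}
If $X$ and $W$ are also column-demeaned, then (\ref{random}) holds with $\PP$ in place of $\nu$.
\end{theorem}
{\bf Proof:} Put $Y = A V^t W$. Then $(XW)^t (XW) = Y^t Y$ and $Y Y^t = (AQB)(AQB)^t$, so $\nu(XW) = \nu(AQB)$.
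Also $\nu(X) = \nu(A)$ and $\nu(W) = \nu(B)$.
Apply Theorem \ref{thm_fixed} conditionally on $A$ and $B$, and then average, using their independence for the lower bound.
Finally, if the columns of $X$ sum to zero then so do those of $XW$. So in the column-demeaned case $\PP = \nu$ for all three matrices.
\myqed

\subsection{Pareto ensembles}

\begin{definition}
(\cite{hadfield}) For $N \ge d$ and $\alpha > 0$, a random $N \times d$ matrix belongs to $P(\alpha, N, d)$ if its $d$ unordered singular values are iid, with $\mathbb{P}(\lambda > x) = x^{-\alpha}$ for $x \ge 1$.
The value $\alpha = \infty$ stands for any bounded distribution on $[0, \infty)$.
\end{definition}

\begin{theorem}
\label{thm_pareto}
Let $\alpha, \beta \in (0, \infty]$, and let $X \in P(\alpha, N, d)$ and $W \in P(\beta, d, d)$ be column-demeaned and in Haar position.
Then (\ref{main}) holds, for all $N \ge d$.
\end{theorem}
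{\bf Proof:} Take $m = d$ in Theorem \ref{thm_random} and divide by $d$.
\myqed

We have kept the hypotheses of \cite{hadfield}, but one of them needs comment.
A column-demeaned square matrix is singular, so its singular values cannot all be Pareto.
There are three natural readings, and Theorem \ref{thm_random} gives (\ref{main}) in each.
\begin{enumerate}
\item Compute the dimensions from the singular values as sampled, as is done in the proof in \cite{hadfield}. This is (\ref{random}).
\item Take column-demeaned matrices in Haar position whose singular values are iid apart from the forced zero. Theorem \ref{thm_random} allows any law for the singular values.
\item Sample $X$ and $W$ independently, with independent Haar singular vectors, and then demean both. Demeaning is multiplication on the left by a fixed matrix. It preserves independence and the invariance of the law of $X$ under $X \mapsto XO$, so the demeaned pair is in Haar position.
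\end{enumerate}

\section{Conclusion}

We have shown that the product inequality (\ref{main}) follows from the random relative orientation of the two factors alone.
The same proof therefore covers the regularly-varying singular values of \cite[Theorem 4.1]{hadfield}, and spectra whose entries are not independent.
Dividing (\ref{random}) by $m$ also proves the rectangular version, \cite[Conjecture 4.1]{hadfield}, for all column-demeaned pairs in Haar position with $m \ge d$.
For $m < d$ it gives that statement with $\tfrac{1}{m} \EE(\PP(X))$ in place of $\tfrac{1}{d} \EE(\PP(X))$ in the upper bound.
Some assumption on the orientation is needed, since $\nu(A A^{-1}) = d > \nu(A)$ for any positive diagonal $A$ that is not scalar.

\end{document}
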